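# Identifying a Probabilistic Boolean Threshold Network Up to the Perceptron Capacity

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks how many threshold functions with unit coefficients a node of a probabilistic Boolean threshold network can carry before its possible outputs cease to determine them. Melkman *et al.* gave a guarantee for every admissible node with a common threshold. Apart from AND and OR, it allows fewer than $K$ functions of $K$ inputs. Here sharp transitions are obtained for almost all nodes. Let $\theta$ be the threshold and $t=\max\{\theta,K-\theta+1\}$. It is shown that: 1) for admissible nodes with $n$ variables and a wide range of growing $K$, the critical number of functions is asymptotically $\binom nt\binom Kt^{-1}\ln\binom Kt$; 2) if the functions read all variables with random signs and $\theta/n\to\tau$, the critical number is a fraction $h(\tau)$ of the number that makes both outputs possible on every input, where $h$ is the binary entropy; and 3) for majority functions, it is asymptotically the storage capacity of the Ising perceptron, about $0.833n$. Thus, at every load below capacity, the solution set of the perceptron and the number of stored patterns determine the patterns.**

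***Index Terms*— Ising perceptron, network inference, probabilistic Boolean networks (PBNs), random coverings, threshold functions.**

## I. INTRODUCTION

Genes and neurons do not always respond to the same input in the same way. A *probabilistic Boolean network* (PBN) [1] models this by giving each node several Boolean functions, one of which is selected at random at every step. Additional functions make a node more expressive, but they also hide one another. Eventually no amount of data on the possible outputs can tell which functions are present.

Cheng *et al.* [2] began the study of exact identification of PBNs, under a partial information model (PIM) and a full information model (FIM). Melkman *et al.* [3] extended it to *probabilistic Boolean threshold networks* (PBTNs). They showed that admissible nodes whose functions have $K$ inputs, unit coefficients, and a common threshold $1<\theta<K$ can be identified when there are at most $t=\max\{\theta,K-\theta+1\}$ functions [3, Th. 21]. Akutsu and Melkman [4] later used the frequencies of outcomes to identify broader classes with up to three functions per node. All these guarantees cover every member of a class, so they are limited by its worst members.

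Related questions have been studied elsewhere. Identifying codes distinguish all unions of a bounded number of Hamming balls [5]. Bresler *et al.* [6], [7] found when a random hypergraph of fixed edge size can be recovered from the pairs that it covers. In our setting, this corresponds to $t=2$, which forces $K\le3$. For the Ising perceptron, a long line of work [8]–[14] locates the number of random patterns at which the solution set becomes empty. To our knowledge, it has not been asked whether that set determines the patterns.

In this paper, we add random functions to a node one at a time and locate the moment at which identification fails. We consider functions that differ in their input variables, and functions that differ in their signs. In the first case, the number of functions that can be identified is exponential in $K$ or larger, whereas the worst-case bound $t$ cannot be improved. In the second case, one formula covers all thresholds $\theta\sim\tau n$ with $0<\tau<1$, and its midpoint is the capacity of the perceptron.

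Two arguments are needed. The first shows that no function is masked by the others, and it applies except near the majority threshold with random signs. At that threshold, we prove that masked functions do occur below capacity. There we instead find an input far from the boundary of every function, and use it to expose the functions one at a time.

## II. PROBABILISTIC BOOLEAN THRESHOLD NETWORKS

A threshold function of $x_1,\dots,x_n$ has the form $\sum_i w_i\ell_i\ge\theta$, where each literal $\ell_i$ is $x_i$ or $\overline{x_i}$. It has *unit coefficients* if all $w_i\in\{0,1\}$. As in [3], we treat a single node and call its nonempty set $F$ of threshold functions a PBTN. It is *admissible* if no variable occurs in it with both signs. Its set of possible outputs on an assignment $\mathbf a$ is $F(\mathbf a)=\{f(\mathbf a):f\in F\}$. We take the characterization in [3, Th. 9] as the definition of identifiability.

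*Definition 1:* $F$ and $G$ are *equivalent*, written $F\equiv G$, if $F(\mathbf a)=G(\mathbf a)$ for all $\mathbf a$. A class of PBTNs is *FIM-identifiable* if no two distinct members are equivalent. It is *PIM-identifiable* if it has no distinct members $F,G$ with $F(\mathbf a)\subseteq G(\mathbf a)$ for all $\mathbf a$.

*Definition 2:* The family $\mathcal A=\mathcal A(n,K,\theta)$ consists of the $\binom nK$ functions $x_{i_1}+\dots+x_{i_K}\ge\theta$. The family $\mathcal S=\mathcal S(n,\theta)$ consists of the $2^n$ functions $\ell_1+\dots+\ell_n\ge\theta$, and for this family we put $K=n$. The letter $\mathcal H$ denotes either family.

Up to complementing variables, the subsets of $\mathcal A$ are the admissible PBTNs with $K$ inputs per function, unit coefficients, and threshold $\theta$. The subsets of $\mathcal S$ describe a node whose inputs are fixed but may activate or inhibit it.

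Replacing every $f(\mathbf a)$ by $1-f(\overline{\mathbf a})$ exchanges $\theta$ with $K-\theta+1$ and preserves the notions in Definition 1. *We therefore assume from now on that $\theta=t\ge(K+1)/2$.*

*Definition 3:* The set $X$ of *points* consists of the assignments with exactly $t$ ones for $\mathcal A$, and of all assignments for $\mathcal S$. The *block* of $f$ is $B(f)=\{x\in X:f(x)=1\}$, and $B(F)=\bigcup_{f\in F}B(f)$. Every block has the same size $b$, and every point lies in the same number $r$ of blocks. We put $p=b/|X|=r/|\mathcal H|$.

For $\mathcal A$, a block consists of the $t$-subsets of a $K$-set. For $\mathcal S$, it is a ball of radius $R=n-t$ in the Hamming distance $d$.

*Lemma 4:* Let $F,G\subseteq\mathcal H$. Then $F(\mathbf a)\subseteq G(\mathbf a)$ for all $\mathbf a$ if and only if $B(F)\subseteq B(G)$.

*Proof:* Necessity is clear. Suppose that $B(F)\subseteq B(G)$, and let $f\in F$.

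For $\mathcal A$, the value $f(\mathbf a)$ is forced by $t$ inputs equal to 1 or by $K-t+1\le t$ inputs equal to 0. These lie in a $t$-subset of the inputs of $f$, and hence are inputs of some $g\in G$. Then $g(\mathbf a)=f(\mathbf a)$.

For $\mathcal S$, only the case $f(\mathbf a)=0$ needs attention. It holds exactly when the center of $B(f)$ is within distance $n-R-1$ of $\overline{\mathbf a}$. This says that $B(f)$ meets the ball of radius $n-2R-1\ge0$ around $\overline{\mathbf a}$. Some $B(g)$ with $g\in G$ then meets the same ball, so $g(\mathbf a)=0$. ■

*Example 5:* Let $t<K<n$, and fix $K+1$ variables. Choose $t+1$ of the $K+1$ functions in $\mathcal A$ that read all but one of them. Every such choice covers all $t$-subsets of these variables, so all choices are equivalent. Hence the bound $t$ of [3, Th. 21] is optimal even under FIM. For majority functions in $\mathcal S$, pairs already fail, because all pairs $\{f,1-f\}$ are equivalent.

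## III. RECOVERY AND SATURATION

*Definition 6:* A PBTN $F\subseteq\mathcal H$ is:

1) *recoverable* if no other $G\subseteq\mathcal H$ with $|G|\le|F|$ is equivalent to it;
2) *rigid* if no other $G\subseteq\mathcal H$, of any size, is equivalent to it;
3) *saturated* if $F\equiv\mathcal H$, that is, $B(F)=X$.

Draw $f_1,f_2,\dots$ independently and uniformly from $\mathcal H$, and let $F_m=\{f_1,\dots,f_m\}$. Let $T_{\rm rec}$ be the least $m$ for which $F_m$ is not recoverable, and $T_{\rm sat}$ the least $m$ for which it is saturated.

For $\mathcal S$, saturation means that both outputs are possible on every input.

*Lemma 7:* $F$ is rigid if and only if no $g\in\mathcal H$ satisfies $B(g)\subseteq B(F-\{g\})$. Nonempty subsets of rigid PBTNs are rigid, and nonempty subsets of recoverable PBTNs are recoverable.

*Proof:* Such a $g$ can be added to or deleted from $F$ without changing $B(F)$. If there is none and $G\equiv F$, then $G$ can neither contain a function outside $F$ nor omit one in $F$. This criterion passes to subsets.

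Now let $F$ be recoverable, $F'\subseteq F$, $G'\equiv F'$, and $|G'|\le|F'|$. Then $G'\cup(F-F')$ is equivalent to $F$ and is no larger, so it equals $F$. Thus $G'\supseteq F'$, and $G'=F'$. ■

So $F_m$ is recoverable exactly when $m<T_{\rm rec}$. We will repeatedly use the union bound

$$\Pr[A\not\subseteq B(F_m)]\le|A|e^{-pm}\qquad\text{for every fixed }A\subseteq X.\tag{1}$$

Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to 1. For random quantities, $T\sim T'$ means that $T/T'\to1$ in probability. Throughout, $\epsilon\in(0,1)$ is arbitrary and fixed. The proofs of Theorems 8–10 and Proposition 12 are in the Appendix.

## IV. ADMISSIBLE PBTNs

*Theorem 8:* Suppose that $K/\ln\ln n\to\infty$, $\limsup K/n<1$, and $t/K\to\tau<1$. Then, for $\mathcal A$,

$$T_{\rm rec}\sim\frac{\binom nt}{\binom Kt}\ln\binom Kt,\qquad T_{\rm sat}\sim\frac{\binom nt}{\binom Kt}\ln\binom nt .$$

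Moreover, w.h.p. $F_m$ is rigid for all $m\le(1-\epsilon)T_{\rm rec}$.

Since $\binom nt/\binom Kt\ge(n/K)^t$, a typical node can carry far more than the $t$ functions permitted in the worst case.

## V. PBTNs WITH ARBITRARY SIGNS

In this section $\mathcal H=\mathcal S$, so $p=2^{-n}\sum_{j\ge t}\binom nj$. We put $\lambda=2t-n\ge1$ and write assignments as vectors in $\{-1,1\}^n$. The function with sign vector $s\in\{-1,1\}^n$ then has the block

$$B_s=\{x:\langle s,x\rangle\ge\lambda\}.$$

The sign vector of $f_j$ is denoted $s_j$.

### A. General Thresholds

Let $h(\tau)=-\tau\log_2\tau-(1-\tau)\log_2(1-\tau)$.

*Theorem 9:* Suppose that $t/n\to\tau<1$. Then

$$T_{\rm rec}\sim h(\tau)\,T_{\rm sat}.$$

If $\lambda/\sqrt n\to\infty$, then $T_{\rm sat}\sim p^{-1}n\ln2$. If $\lambda\ge\sqrt n\ln n$, then w.h.p. $F_m$ is rigid for all $m\le(1-\epsilon)T_{\rm rec}$.

For example, with threshold $3n/4$, recovery fails after about 81% of the functions needed for saturation have been added.

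### B. Thresholds Near the Majority

Near the majority threshold, recovery lasts almost until saturation. It also succeeds against competitors from outside $\mathcal S$.

*Theorem 10:* Suppose that $\lambda\le\sqrt n\ln n$. W.h.p., the following hold for all $m\le(1-\epsilon)T_{\rm sat}$ and every PBTN $G\equiv F_m$, whatever its coefficients, thresholds, and input sets.

1) $|G|\ge m=|F_m|$.
2) If $|G|=m$ and $G$ has unit coefficients, then $G=F_m$.

Furthermore, $T_{\rm rec}\sim T_{\rm sat}$. If also $\lambda/\sqrt n\to\infty$, then $T_{\rm sat}\sim p^{-1}n\ln2$.

Majority functions are the case of odd $n$ and $\lambda=1$. The inputs with $F_m(x)=\{1\}$ then form the set

$$\{x\in\{-1,1\}^n:\langle s_j,x\rangle>0\text{ for all }j\le m\},$$

and the inputs with $F_m(x)=\{0\}$ are their negatives. This is the solution set of the *Ising perceptron* with patterns $s_1,\dots,s_m$. Its *storage capacity* $M_n$ is the largest $m$ for which the set is nonempty. Since $M_n=T_{\rm sat}-1$, Theorem 10 gives the following.

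*Corollary 11:* For majority functions, $T_{\rm rec}\sim M_n$. W.h.p., for every $m\le(1-\epsilon)M_n$, no other set of at most $m$ patterns has the same solution set as $\{s_1,\dots,s_m\}$.

Krauth and Mézard [8] predicted that

$$M_n\sim\alpha_\star n,\qquad\alpha_\star=0.833\ldots\tag{2}$$

Ding and Sun [10] and Huang [13], together with the sharpness and universality results [11], [12], proved (2) subject to numerical conditions. A computer-assisted verification of those conditions is given in the preprint [14]. We use (2) only to evaluate the constant, and Corollary 11 does not depend on it.

### C. Masked Functions

Rigidity does not last until $\alpha_\star n$, so the bound on the number of patterns in Corollary 11 is needed.

*Proposition 12:* Consider majority functions, with $m$ odd and $m/n\to0.82$. Let $u$ be the coordinatewise majority of $s_1,\dots,s_m$. W.h.p. $u\notin\{s_1,\dots,s_m\}$ and $B_u\subseteq B(F_m)$, so $F_m$ is not rigid.

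## VI. THE LARGEST IDENTIFIABLE CLASSES

We now express the results in terms of classes, as in [3]. Let $m^*$ be:

- $p^{-1}\ln b$ in the setting of Theorem 8;
- $p^{-1}\ln b$ in the setting of Theorem 9 with $\lambda/\sqrt n\to\infty$;
- $\alpha_\star n$ for majority functions, using (2).

In each case $T_{\rm rec}\sim m^*$ and $m^*=o(|\mathcal H|)$.

*Theorem 13:*

1) If $m\le(1-\epsilon)m^*$, some FIM-identifiable class contains a fraction $1-o(1)$ of the $m$-element subsets of $\mathcal H$. The class can be chosen PIM-identifiable for $\mathcal A$, and for $\mathcal S$ when $\lambda\ge\sqrt n\ln n$.
2) If $(1+\epsilon)m^*\le m\le|\mathcal H|/2$, every FIM-identifiable or PIM-identifiable class contains only a fraction $o(1)$ of these subsets.

*Proof:* The set $F$ of the first $m$ distinct functions drawn is a uniform $m$-element subset.

For 1), w.h.p. the first $m^*$ draws contain only $o(m^*)$ repetitions, and so $F\subseteq F_{\lfloor(1-\epsilon/2)m^*\rfloor}$. By Lemma 7, $F$ is w.h.p. recoverable, and it is w.h.p. rigid in the stated cases. The recoverable $m$-element sets form a FIM-identifiable class. The rigid ones form a PIM-identifiable class, because $B(F)\subseteq B(G)$ gives $F\cup G\equiv G$ and hence $F\subseteq G$.

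For 2), let $F'$ consist of the first $m-1$ distinct functions, so that $F'\supseteq F_{m-1}$. An independent uniform block lies in $B(F')$ w.h.p. This follows from (1) when $m^*=p^{-1}\ln b$, and from saturation in the majority case. The last function of $F$ is uniform on $\mathcal H-F'$, which is at least half of $\mathcal H$. Hence $F\equiv F'$ w.h.p. Given $F'$, at most one choice of that function yields a member of the class equivalent to $F'$. So $F$ belongs to the class with probability at most $o(1)+2/|\mathcal H|$. ■

## VII. CONCLUSION

For two families of threshold functions with unit coefficients, we have found how many functions a typical node can carry while remaining identifiable. In all cases treated,

$$T_{\rm rec}/T_{\rm sat}\sim\ln b/\ln|X|.$$

For majority functions, this makes the limit of identification coincide with the storage capacity of the Ising perceptron.

Our results concern the information contained in the possible outputs, and they do not give small sample bounds or efficient algorithms. Two cases remain open: admissible nodes with bounded $K$, and PIM near the majority threshold with random signs. It would also be interesting to find the exact load at which masked majority functions appear.

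## APPENDIX

### Notation and Tools

The letters $c,C$ denote positive constants that may change between occurrences, and $n$ is always sufficiently large. The standard normal distribution function is $\Phi$. We use the inequalities of Chernoff, Harris, and Hoeffding, the last also for sampling without replacement [15]. We also use the following results.

- *Efron–Stein inequality* [15]. If $Z$ is a function of independent variables, and $Z_j'$ is its value after resampling the $j$th one, then $\operatorname{Var}Z\le\sum_j\mathbb E(Z_j'-Z)_+^2$.
- *Talagrand's convex concentration inequality* [15]. If $s$ is uniform on $\{-1,1\}^n$ and $\varphi$ is convex and $\sigma$-Lipschitz on $\mathbb R^n$, then $\Pr[|\varphi(s)-\mathbb E\varphi(s)|\ge v]\le Ce^{-cv^2/\sigma^2}$.
- *Sudakov minoration for random signs* [16, Ch. 5]. If $M$ vectors $y_i\in[-1,1]^n$ have pairwise Euclidean distances at least $\sigma$, then $\mathbb E\max_i\langle s,y_i\rangle\ge c\min\{\sigma\sqrt{\ln M},\sigma^2\}$.

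### Two Covering Lemmas

To prove rigidity, the probability of covering a block must be small enough for a union bound over all blocks.

*Lemma 14:* Let $L$ be a sufficiently large integer, $\rho=L^{-20}$, and $D\ge1$. Let $A$ be a finite set in which some pairs are declared close, each point being close to at most $D$ others. Let $B_1,\dots,B_m$ be independent copies of a random set $B\subseteq A$ with at most $e^L$ possible values. Suppose that, for some $p\le\rho$ with $mp\le2L$:

1) $\Pr[x\in B]\le p$ for all $x$;
2) $\Pr[x,y\in B]\le\rho p$ for distinct $x,y$ that are not close;
3) $|B|\le\rho|A|$ always;
4) $|A|(1-p)^m\ge D/\rho$.

Then $\Pr[\bigcup_jB_j=A]\le e^{-L^2}$.

*Proof:* Let $U=A-\bigcup_jB_j$. Call a set *thin* if it has at most $L$ points in every possible value of $B$. Let $Y$ be the largest size, not exceeding $L^8$, of a thin subset of $U$. In this proof, $o(1)$ refers to $L\to\infty$.

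We first show that $\Pr[Y=L^8]\ge1/2$. Put $\mu=2L^8$ and $p_x=\Pr[x\in B]$. Form $V$ by retaining each $x\in U$ independently with probability

$$\frac{\mu}{|A|(1-p_x)^m}\le\frac{\mu\rho}{D}\le1.$$

Then $\Pr[x\in V]=\mu/|A|$, and the expected number of close pairs in $V$ is at most $\mu^2\rho=o(1)$.

Consider $k\le L$ distinct points $x_i$, no two of them close. The probability that $B$ misses all of them is at most

$$1-\sum_ip_{x_i}+\binom k2\rho p\le(1+k^2\rho p)\prod_i(1-p_{x_i}).$$

They therefore all lie in $V$ with probability at most $e^{2L^3\rho}(\mu/|A|)^k$. The case $k=2$ and Chebyshev's inequality give $|V|\ge\mu/2$ with probability $1-o(1)$. By the case $k=L$, some value of $B$ contains $L$ such points of $V$ with probability at most $2e^L(\rho\mu)^L=o(1)$. Thus $V$ is thin and has at least $L^8$ points with probability $1-o(1)$.

We amplify this by the standard iteration of a variance bound (see [15, Ch. 3]). For $0\le y\le L^8-L^6$, let

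$$Z=\min\{L^6,(y+L^6-Y)_+\}.$$

Then $Z=L^6$ when $Y\le y$, and $Z=0$ with probability at least $1/2$. Hence $\operatorname{Var}Z\ge\frac12L^{12}\Pr[Y\le y]$.

Given $B_1,\dots,B_m$, fix a thin $W\subseteq U$ of size $Y$. If $B_j$ is replaced by an independent copy $B_j'$, the set $W-B_j'$ remains uncovered. So $Y$ decreases by at most $|W\cap B_j'|\le L$. Consequently $Z_j'-Z\le|W\cap B_j'|$, and $Z_j'=0$ if $Y>y+2L^6$. The conditional expectation of $|W\cap B_j'|^2$ is at most $pL^9$. The Efron–Stein inequality gives

$$\operatorname{Var}Z\le2L^{10}\Pr[Y\le y+2L^6].$$

Thus $\Pr[Y\le y]\le4L^{-2}\Pr[Y\le y+2L^6]$. Applying this $\lfloor L^2/2\rfloor$ times, starting from $y=0$, yields $\Pr[Y=0]\le e^{-L^2}$. ■

For a family $\mathcal H$, let $L=\lceil\ln(|X||\mathcal H|)\rceil$. Call two distinct blocks *close* if they share more than $L^{-22}b$ points. Call two distinct points *close* if they lie in more than $L^{-22}r$ common blocks.

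*Lemma 15:* Suppose that $L\to\infty$ and that the following hold.

- (C1) $p\le L^{-22}$, $\ln b/\ln L\to\infty$, and $r\ge e^{c_0L}$ for a constant $c_0>0$.
- (C2) Each block is close to at most $e^{o(L)}$ blocks. Each point is close to at most $|X|^{o(1)}$ points, and to at most $b^{o(1)}$ points of any block containing it.
- (C3) For every fixed $k$, any collection of at most $k$ blocks other than $B$ leaves at least $b/L^2$ points of a block $B$ uncovered.

Then $T_{\rm rec}\sim p^{-1}\ln b$ and $T_{\rm sat}\sim p^{-1}\ln|X|$. Moreover, w.h.p. $F_m$ is rigid for all $m\le(1-\epsilon)p^{-1}\ln b$.

*Proof:* Let $m=\lfloor(1-\epsilon)p^{-1}\ln b\rfloor$, and fix a block $B$. Call a draw *near* if its block is equal or close to $B$. This has probability $q\le e^{o(L)}/|\mathcal H|=o(1)$, and

$$mq\le Le^{o(L)}/r\le e^{-c_0L/2}.$$

With $k=\lceil4/c_0\rceil$, there are more than $k$ near draws with probability at most $(mq)^k\le e^{-2L}$.

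Condition on the positions and values of the near draws, assuming that there are at most $k$. Let $A$ be the part of $B$ left uncovered by the near draws different from $B$. By (C3), $|A|\ge b/L^2$. The other $m'\le m$ draws are independent and uniform among the blocks that are not near.

Apply Lemma 14 to their intersections with $A$, with $p'=p/(1-q)$ in place of $p$ and with $D=b^{o(1)}$. Conditions 1)–3) follow from the definitions of $p'$ and of closeness. Condition 4) holds because $L=b^{o(1)}$ and $|A|(1-p')^{m'}\ge b^{\epsilon-o(1)}$. Hence the draws different from $B$ cover $B$ with probability at most $e^{-2L}+e^{-L^2}$. There are at most $e^L$ blocks, so Lemma 7 gives the rigidity statement.

For $m=\lceil(1+\epsilon)p^{-1}\ln b\rceil$, (1) shows that w.h.p. $B(f_{m+1})\subseteq B(F_m)$. Also $f_{m+1}\notin F_m$ w.h.p., since $m/|\mathcal H|=O(L/r)$. Then $F_{m+1}$ is not recoverable. This proves the formula for $T_{\rm rec}$.

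For $T_{\rm sat}$, the upper bound is (1) with $A=X$. The lower bound is Lemma 14 with $A=X$, $D=|X|^{o(1)}$, and $m=\lfloor(1-\epsilon)p^{-1}\ln|X|\rfloor$. ■

### Proof of Theorem 8

*Proof:* We verify the conditions of Lemma 15. Both $L$ and $\ln|X|$ are of order $K\ln(n/K)$. Also $\ln b=\Theta(K)$ and $\ln L=O(\ln K+\ln\ln n)=o(K)$. Condition (C1) now follows from

$$p\le(K/n)^t,\qquad r=\binom{n-t}{K-t}\ge(n/K)^{K-t}.$$

If two input sets differ by an exchange of $j$ elements, their blocks share $\binom{K-j}t\le2^{-j}b$ points. If two points differ by such an exchange, they lie in at most $(K/n)^jr$ common blocks. Closeness therefore implies $j\le J$, where $J=\lceil C\ln L\rceil=o(K)$. Within a ground set of size $N$, there are at most $(eN/J)^{2J}$ such exchanges. This is $e^{o(K)}$ for $N=K$ and $e^{o(L)}$ for $N=n$, which gives (C2).

For (C3), let $S_1,\dots,S_k$ be input sets different from $S$, and choose an element of each $S-S_i$. A $t$-subset of $S$ containing all chosen elements lies in no $S_i$. Such subsets form a fraction at least $((t-k)/K)^k\ge3^{-k}$ of the block. ■

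### Proof of Theorem 9

*Proof:* By passing to subsequences, we may treat $\lambda\le\sqrt n\ln n$ and $\lambda\ge\sqrt n\ln n$ separately. In the first range $h(\tau)=1$, and the claims follow from Theorem 10, proved below.

In the second range, we apply Lemma 15. Here $L=\Theta(n)$, $b=r=2^{(h(\tau)+o(1))n}$, and $p\le e^{-\lambda^2/2n}$. So (C1) holds, and $\ln b/\ln|X|\to h(\tau)$.

For (C2), let $I(v)=\sum_{j\ge1}v^{2j}/(2j(2j-1))$ be the Chernoff exponent of a random sign. The standard binomial estimate gives $p\ge e^{-nI(\lambda/n)}/(n+1)$. Fix $\delta>0$, and suppose that $s,s'$ agree in $N\le(1-\delta)n$ coordinates. A point of $B_s\cap B_{s'}$ satisfies $\langle(s+s')/2,x\rangle\ge\lambda$. This is impossible if $\lambda>N$. Otherwise, since $I(v)/v^2$ is increasing,

$$2^{-n}|B_s\cap B_{s'}|\le e^{-NI(\lambda/N)}\le e^{-(1+\delta)nI(\lambda/n)}\le(n+1)e^{-\delta\lambda^2/2n}\,p .$$

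The last expression is below $L^{-22}p$. As $\delta$ is arbitrary, close blocks have centers at distance $o(n)$. Points and blocks play symmetric roles, so (C2) follows.

For (C3), identify assignments with subsets of $\{1,\dots,n\}$ so that $B$ has center $\emptyset$. Let the other centers be $Z_1,\dots,Z_k\ne\emptyset$, and put

$$E=\{x:|x\cap Z_i|<|Z_i|/2\text{ for all }i\}.$$

Each condition is decreasing and has probability at least $1/4$. By Harris's inequality, $E$ has density at least $4^{-k}$.

The density of a decreasing family among sets of size $j$ is nonincreasing in $j$, and the sets of size below $R$ have total density at most $p$. Therefore $E$ contains a fraction at least $4^{-k}-p$ of the sets of size $R$. Each such $x$ lies in $B$ and satisfies

$$d(x,Z_i)=R+|Z_i|-2|x\cap Z_i|>R\qquad\text{for all }i.$$

Since $\binom nR\ge b/n$ and $p\to0$, (C3) follows. ■

### Proof of Theorem 10

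Assume that $1\le\lambda\le\sqrt n\ln n$, and put $\kappa=\lambda/\sqrt n$. Define the enlarged block

$$B_s^*=\{x:\langle s,x\rangle>\lambda-n^{1/3}\ \text{ or }\ \langle s,x\rangle<-n^{3/5}\}.$$

The de Moivre–Laplace tail estimate states that $\Pr[\langle s,x\rangle\ge z\sqrt n]=(1+o(1))\Phi(-z)$, uniformly for $|z|\le2\ln n$. Together with Hoeffding's inequality, it gives

$$p=\Theta\!\left(\frac{e^{-\kappa^2/2}}{1+\kappa}\right),\qquad p\ge e^{-\ln^2n},\qquad\Pr[x\in B_s^*-B_s]=o(p).\tag{3}$$

We first show that a single point outside all enlarged blocks is enough for identification.

*Lemma 16:* Let $F=\{f_1,\dots,f_m\}$ have sign vectors $s_1,\dots,s_m$, where $m\le n/p$ and $|\langle s_j,s_k\rangle|\le n^{3/5}$ for $j\ne k$. Suppose that some $x$ lies in no $B^*_{s_j}$. Then every PBTN $G\equiv F$ satisfies $|G|\ge m$. If $|G|=m$ and $G$ has unit coefficients, then $G=F$.

*Proof:* For each $j$, we construct a point $y_j$ with $d(x,y_j)\le n^{3/5}$ and

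$$\langle s_j,y_j\rangle=\lambda,\qquad\langle s_k,y_j\rangle\le\lambda-\tfrac12n^{1/3}\quad(k\ne j).\tag{4}$$

Let $J$ be the set of coordinates where $x$ and $s_j$ differ, so $|J|\ge n/3$. The number $\nu=(\lambda-\langle s_j,x\rangle)/2$ is a positive integer and is at most $n^{3/5}$. Flip $\nu$ distinct, uniformly chosen coordinates of $x$ in $J$. This gives the equality in (4).

For $k\ne j$, the inner product with $s_k$ changes on average by

$$-\frac{\nu}{|J|}\bigl(\langle s_k,x\rangle-\langle s_k,s_j\rangle\bigr),$$

which is at most $6n^{1/5}$ in absolute value. By Hoeffding's inequality, the change exceeds $n^{1/3}/2$ with probability at most $e^{-cn^{1/15}}$. By (3), a union bound over $k$ shows that $y_j$ exists.

Let $N_j$ be the set of points within distance 2 of $y_j$. Every $f_k$ with $k\ne j$ vanishes on $N_j$. We claim that no $g\in G$ equals 1 both at a point $y\in N_j$ and at a point $y'\in N_k$ with $k\ne j$. By (4),

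$$\langle s_l,(y+y')/2\rangle\le\lambda+4-\tfrac14n^{1/3}\qquad\text{for all }l.$$

Let $z$ equal $y$ wherever $y$ and $y'$ agree, and give it independent random signs elsewhere. Put $z'=y+y'-z$. Both are points of the cube with mean $(y+y')/2$, and each has at most $2n^{3/5}+4$ random coordinates. Hoeffding's inequality and a union bound give a choice with $z,z'\notin B(F)$. Then $g(z)=g(z')=0$. Since $y+y'=z+z'$, the linear form defining $g$ cannot reach its threshold at both $y$ and $y'$. This proves the claim.

Choose $g_j\in G$ with $g_j(y_j)=1$. By the claim, these functions are distinct, so $|G|\ge m$. If $|G|=m$, they exhaust $G$. Every $g_k$ with $k\ne j$ vanishes on $N_j$, and therefore $g_j=f_j$ on $N_j$.

Exactly $t$ literals of $f_j$ are true at $y_j$. Making any one of them false changes the value from 1 to 0. Afterward, making any originally false literal true restores the value 1. All these points lie in $N_j$, so every literal of $f_j$ occurs in $g_j$. If $g_j$ has unit coefficients, the same points show that its threshold is $t$. Hence $g_j=f_j$. ■

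It remains to show that enlarging the blocks hardly hastens saturation. Fix $\delta\in(0,1/2]$. The constants in the next two lemmas may depend on $\delta$, and $s$ is uniform on $\{-1,1\}^n$.

*Lemma 17:* Let $A\subseteq X$ have at least $e^{\delta n}$ points, and let $\xi=|A\cap B_s^*|/|A|$. For all integers $2\le M\le2e^{\ln^2n}$,

$$\mathbb E\,\xi^M\le Cp^{1+c}M^{-c}.$$

*Proof:* The left side is the probability that $M$ independent uniform points $y_i\in A$ all lie in $B_s^*$. Choose $\beta\in(0,1/2)$ so that a ball of radius $\beta n$ has at most $e^{\delta n/2}$ points. The probability that two of the $y_i$ are within distance $\beta n$, or that some $\langle s,y_i\rangle<-n^{3/5}$, is at most

$$M^2e^{-\delta n/2}+Me^{-n^{1/5}/2}\le p^2/M.$$

It therefore suffices to fix points with pairwise distances above $\beta n$ and to bound

$$Q=\Pr[\langle s,y_i\rangle>\lambda-n^{1/3}\text{ for all }i].$$

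First, $\langle s,(y_1+y_2)/2\rangle$ is a sum of at most $(1-\beta)n$ random signs, and $(\lambda-n^{1/3})_+^2/n\ge\kappa^2-o(1)$. Hoeffding's inequality and (3) give

$$Q\le Ce^{-(1+\beta)\kappa^2/2}\le Cp^{1+\beta/2}.$$

Second, let $\varphi(s)=\max_i\langle s,y_i\rangle$. Replacing $s$ by $-s$ shows that $Q\le\Pr[\varphi(s)\le n^{1/3}]$. Sudakov minoration gives $\mathbb E\varphi\ge c\sqrt{n\ln M}$. The function $\varphi$ is convex and $\sqrt n$-Lipschitz, so convex concentration gives $Q\le CM^{-c}$.

The geometric mean of these two bounds, with weights $1-\beta/4$ and $\beta/4$, proves the lemma. ■

Let $\Lambda(A)=\max\{\ln|A|,\delta n\}$, with $\Lambda(\emptyset)=\delta n$.

*Lemma 18:* Put $\Delta=\Lambda(A)-\Lambda(A-B_s)$ and $\Delta^*=\Lambda(A)-\Lambda(A-B_s^*)$. Uniformly in $A\subseteq X$:

1) $\mathbb E(\Delta^*-\Delta)=o(p)$;
2) $\mathbb E\Delta=O(p)$;
3) if $p\to0$, then $\mathbb E\Delta\le(1+o(1))p$.

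*Proof:* Both variables vanish if $|A|<e^{\delta n}$, so assume otherwise. We have $0\le\Delta\le\Delta^*\le n$, and $\Delta^*\ge u$ implies $\xi\ge1-e^{-u}$. For $0<u\le\ln^2n$, Markov's inequality and Lemma 17 with $M=\lceil e^u\rceil$ give

$$\Pr[\Delta^*\ge u]\le C(1-e^{-u})^{-\lceil e^u\rceil}e^{-cu}p^{1+c}.$$

For each fixed $v>0$, the factor $(1-e^{-u})^{-\lceil e^u\rceil}$ is bounded on $[v,\infty)$. Integrate up to $\ln^2n$, and use $\Delta^*\le n$ beyond that value. This yields

$$\mathbb E[\Delta^*;\Delta^*\ge v]\le(\psi(v)+o(1))\,p^{1+c},$$

where $\psi(v)$ is finite and tends to 0 as $v\to\infty$.

For $A'\subseteq A''$, we have $\Lambda(A'')-\Lambda(A')\le|A''-A'|e^{-\Lambda(A')}$. On the event $\Delta^*<v$, it follows that

$$\Delta^*-\Delta\le e^v\frac{|A\cap(B_s^*-B_s)|}{|A|},\qquad\Delta\le e^v\frac{|A\cap B_s|}{|A|}.$$

Taking expectations and using (3), we obtain

$$\mathbb E(\Delta^*-\Delta)\le e^v\,o(p)+(\psi(v)+o(1))p^{1+c},$$

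$$\mathbb E\Delta\le e^vp+(\psi(v)+o(1))p^{1+c}.$$

The three claims follow by taking $v$ arbitrarily large, equal to 1, and arbitrarily small, respectively. ■

*Proof of the theorem:* Let $U_m=X-\bigcup_{j\le m}B_{s_j}$ and $U_m^*=X-\bigcup_{j\le m}B^*_{s_j}$. Enlarge the blocks one at a time. At step $j$, apply Lemma 18 to the set left uncovered by the other $m-1$ blocks, which is independent of $s_j$. Summing over $j$ gives

$$\mathbb E[\Lambda(U_m)-\Lambda(U_m^*)]=o(n)\qquad(m\le n/p).\tag{5}$$

Put $w=\lceil3\delta n/p\rceil$, and call the multiples of $w$ in $[0,n/p]$ *grid points*. Their number is bounded. W.h.p. all of the following hold.

a) $T_{\rm sat}\le n/p$, by (1).

b) $|\langle s_j,s_k\rangle|\le n^{3/5}$ for $j<k\le n/p$, by Hoeffding's inequality and (3).

c) $\Lambda(U_m)-\Lambda(U_m^*)\le\delta n$ at every grid point, by (5) and Markov's inequality.

d) At every grid point with $|U_m|\le e^{2\delta n}$, we have $U_{m+w}=\emptyset$, by (1) applied to the next $w$ draws.

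Let $m'\le T_{\rm sat}-2w$, and take the grid point $m\in[m',m'+w)$. Since $m+w<T_{\rm sat}$, d) gives $|U_m|>e^{2\delta n}$. By c), $\Lambda(U_m^*)>\delta n$, and so $U^*_{m'}\supseteq U_m^*\ne\emptyset$. Lemma 16 therefore applies to $F_{m'}$.

We next compare $w$ with $T_{\rm sat}$. Using Lemma 18 with $1/2$ in place of $\delta$, we get $\mathbb E[n\ln2-\Lambda(U_m)]\le Cmp$ for an absolute constant $C$. The variable inside the expectation is nonnegative, and it equals $(\ln2-1/2)n$ when $U_m=\emptyset$. Hence

$$\Pr[T_{\rm sat}\le m]\le Cmp/n.\tag{6}$$

Returning to the original $\delta$, we see that $2w\le\epsilon T_{\rm sat}$ except with probability $O(\delta/\epsilon)+o(1)$. As $\delta$ is arbitrary, statements 1) and 2) hold w.h.p.

In particular, $T_{\rm rec}>(1-\epsilon)T_{\rm sat}$ w.h.p. The first draw after saturation is new w.h.p., because $n/p=o(2^n)$. So $T_{\rm rec}\le T_{\rm sat}+1$ w.h.p. By (6), $T_{\rm sat}\to\infty$ in probability, and thus $T_{\rm rec}\sim T_{\rm sat}$.

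Finally, suppose that $\kappa\to\infty$, so that $p\to0$. Take $m=\lfloor(1-\epsilon)p^{-1}n\ln2\rfloor$ and $\delta=\epsilon/2$. Part 3) of Lemma 18 gives

$$\mathbb E\Lambda(U_m)\ge\epsilon n\ln2-o(n).$$

On the other hand, $\mathbb E|U_m|\le2^{\epsilon n+1}$, so w.h.p. $\Lambda(U_m)\le\epsilon n\ln2+\sqrt n$. Since $\Lambda\le n$ always and $\delta<\epsilon\ln2$, these two bounds force $\Pr[\Lambda(U_m)=\delta n]\to0$. Hence $T_{\rm sat}>m$ w.h.p. The matching upper bound is (1). ■

### Remarks on Theorem 10

*Remark 19:* Several ingredients come from earlier work.

1) Estimating the effect of one added constraint on a truncated logarithm is a method of Talagrand [9], Xu [11], and Nakajima and Sun [12]. For fixed $\kappa$, Lemmas 17 and 18 are variants of their estimates. We have proved them here because we need uniformity as $p\to0$.
2) The use of solutions with extra margin to find nonisolated perceptron solutions appears in [17].
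3) The midpoint argument in Lemma 16 uses the classical asummability property of threshold functions. The points $y_j$ play the role of a hiding set in the sense of [18].

### Proof of Proposition 12

*Proof:* We have $\Pr[u=s_j]\le(3/4)^n$, so $u$ is new w.h.p. It remains to bound the expected size of $B_u-B(F_m)$.

By symmetry, every point lies in this set with the same probability $P$. Consider $x=(-1,\dots,-1)$ and the matrix with rows $s_1,\dots,s_m$. Then $P$ is the probability that all row sums $r_j$ are positive and more than half of the column sums are negative.

Put $\mu=\sum_jr_j/(n\sqrt m)$. By Hoeffding's inequality, $\Pr[\mu>10]\le e^{-50n}$. Condition on positive row sums with $\mu\le10$. A column then has independent entries with means $r_j/n$. Its sum has mean $\mu\sqrt m$ and variance between $m-10\sqrt m$ and $m$. The probability $q$ that this sum is negative is at most $1/2$, and the Berry–Esseen theorem gives $q=\Phi(-\mu)+o(1)$ uniformly.

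The rows are now independent random permutations of fixed vectors. Their entries are negatively associated, and so are the indicators that the column sums are negative [19]. Chernoff's bound therefore applies. It bounds the conditional probability by

$$(4q(1-q))^{n/2}=e^{-nJ(\mu)+o(n)},\qquad J(\mu)=-\tfrac12\ln\bigl(4\Phi(\mu)\Phi(-\mu)\bigr).$$

Since $\Phi$ is log-concave, $J$ is convex. From $J(0.6)=0.1139\ldots$ and $J'(0.6)=0.3779\ldots$, we get $J(\mu)\ge0.377\mu-0.113$ for $\mu\ge0$. Averaging over the independent row sums gives

$$P\le e^{-50n}+e^{0.113n+o(n)}\Bigl(\mathbb E\bigl[e^{-0.377r_1/\sqrt m};\,r_1>0\bigr]\Bigr)^m.$$

By the central limit theorem, the expectation tends to $e^{\gamma^2/2}\Phi(-\gamma)<0.37$, where $\gamma=0.377/\sqrt{0.82}$. Finally,

$$\ln2+0.113+0.82\ln0.37<-0.009,$$

so $2^nP\to0$. ■
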